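# Oracle-Efficient Robust Density Estimation in Hellinger Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

In robust density estimation, a learner sees samples from an arbitrary distribution and must return a model whose squared Hellinger error is within a constant factor of the best in a given class. Methods for general classes are of two kinds. Tournaments achieve a constant factor, but solve a min–max problem over pairs of models (Le Cam, 1973; Birgé, 1983; Baraud et al., 2017). Likelihood methods need only a maximization, but lose a factor $L$, the logarithm of the range of the densities. For sequence models, $L$ is linear in the sequence length $H$ (Rohatgi et al., 2025).

We show that maximization suffices, and we nearly determine how much of it is needed. Given an oracle that maximizes a sum of monotone functions of the likelihoods of the sample points, $O(\log L\log\log L)$ calls achieve a constant factor at the fast statistical rate. Conversely, $\Omega(\log L/\log\log L)$ calls are necessary. With $k$ calls, the best factor is $L^{1/k}$ up to $\mathrm{poly}(k,\log L)$ terms. As a corollary, about $\log H$ training runs remove the horizon from the approximation factor in misspecified imitation learning. The algorithm treats the tournament as a zero-sum game and solves it on the sample coordinates with a truncated entropy regularizer, following an idea of Okoroafor, Kleinberg and Kim (2026).

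## 1 Introduction

Fitting a probabilistic model to data is a basic task in statistics and machine learning, and the model is rarely exactly right. Maximum likelihood handles this poorly. A few observations that the best model considers nearly impossible can outweigh all the others.

The classical remedy compares every pair of models with a robust test and selects a model that loses no comparison badly. This gives a constant-factor guarantee in Hellinger distance for essentially any class. The same approach removes error amplification in imitation learning, where likelihood training loses a factor proportional to the horizon (Rohatgi et al., 2025).

The standing objection to tournaments is computational. A class with $\log|\mathcal P|$ bits of complexity has $|\mathcal P|^2$ pairs. Being able to optimize over the class does not obviously help, because general zero-sum games remain hard with best-response oracles (Hazan and Koren, 2016). This paper asks whether robust density estimation reduces efficiently to maximization over the class. We show that it does, with nearly matching bounds on the number of maximizations.

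### 1.1 Problem Formulation

Let $\mathcal P$ be a class of probability densities on a measure space $(\mathcal X,\mu)$. The learner need not know $\mu$. It observes $n\ge2$ i.i.d. points $X_1,\dots,X_n$ from an arbitrary density $p^*$. Define
$$h^2(p,q)=\int(\sqrt p-\sqrt q)^2\,d\mu,\qquad \mathsf{opt}=\inf_{p\in\mathcal P}h^2(p^*,p),\qquad \mathsf{comp}=\min\{\log|\mathcal P|,\ \mathrm{vc}\cdot\log(en)\}.$$
Here $\mathrm{vc}$ is the VC dimension of the sets $\{(x,t):p(x)\ge t\}$, $p\in\mathcal P$. We assume that suprema over $\mathcal P$ are measurable and that the maxima below are attained.

The learner reaches $\mathcal P$ through an **M-estimation oracle**. One call has two steps:

1. The learner chooses nondecreasing utilities $\phi_1,\dots,\phi_n:[0,\infty)\to\mathbb R$.
2. The oracle returns some $q\in\arg\max_{p\in\mathcal P}\sum_i\phi_i(p(X_i))$, and the learner sees $q(X_1),\dots,q(X_n)$.

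A **$k$-stage M-estimator** is a possibly randomized learner that makes at most $k$ adaptive calls and outputs one of the returned densities. Maximizing a floored, smoothed or weighted log-likelihood is a one-stage M-estimator.

Let $L\ge\max\{16,\log n\}$ be an integer. We say $\mathcal P$ has **log-range $L$** if the learner can evaluate a function $U>0$ such that
$$\Pr_{X\sim p}\big[p(X)\notin[e^{-L}U(X),\,U(X)]\big]\le 1/n\qquad\text{for every }p\in\mathcal P .$$
Densities may vanish, and nothing is assumed about $p^*$. If $U$ dominates every $p\in\mathcal P$, then any $L\ge\log(n\int U\,d\mu)$ works. This gives two examples.

- Every class of distributions on $\{0,1\}^H$ has log-range $O(H+\log n)$, with $U\equiv1$.
- Every finite class has log-range $O(\log(n|\mathcal P|))$, with $U=\max_p p$ (set $U=1$ where all models vanish). Each $U(X_i)$ can be found with one oracle call.

### 1.2 Overview of Results

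Our main result attains the tournament guarantee with few oracle calls.

**Theorem 1.1.** *Let $\mathcal P$ have log-range $L$. There is a deterministic $k$-stage M-estimator with $k=O(\log L\log\log L)$ such that, for every $p^*$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$h^2(p^*,\hat p)\le O\Big(\mathsf{opt}+\frac{\mathsf{comp}+\log(e/\delta)}{n}\Big).$$
*The hidden constants are absolute. Outside the oracle, the estimator uses $\tilde O(n^2L)$ real operations.*

In particular, every finite class can be learned robustly with $n+\tilde O(\log\log|\mathcal P|)$ calls and no assumption on its densities. A smaller budget of calls gives the following trade-off.

**Theorem 1.2.** *Let $\mathcal P$ have log-range $L$ and let $1\le k\le\log_2L$. There is a deterministic $k$-stage M-estimator such that, with probability at least $1-\delta$,*
$$h^2(p^*,\hat p)\le O\big(kL^{1/k}\big)\cdot\Big(\mathsf{opt}+\frac{\mathsf{comp}+\log(ek/\delta)}{n}\Big).$$

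Both bounds are nearly tight.

**Theorem 1.3.** *Let $3\le n\le2^{H/4-2}$. For every $k$-stage M-estimator there are a class $\mathcal P$ on $\{0,1\}^H$ with $\log|\mathcal P|\le H^2$, a tie-breaking rule for the oracle, and a distribution $p^*$ such that*
$$\mathsf{opt}\le\frac{3200\,k^2\log n}{H^{1/k}}\qquad\text{and}\qquad\Pr\big[h^2(p^*,\hat p)\ge1/4\big]\ge1/2 .$$

Take $H$ large and $n=H^4$. Then $L=\Theta(H)$ and $\mathsf{comp}/n\le H^{-2}$, so every $k$-stage M-estimator has approximation factor $\Omega\big(L^{1/k}/(k^2\log L)\big)$. Hence no choice of utilities makes a single M-estimator robust for all classes. A constant factor requires $k=\Omega(\log L/\log\log L)$, which matches Theorem 1.1 up to $(\log\log L)^2$.

Since $\mu$ may be unknown, the results apply to imitation learning with unknown dynamics.

**Corollary 1.4.** *Consider a decision process with horizon $H$, a finite action set $\mathcal A$ and a finite policy class $\Pi$. Let $P^\pi$ be the trajectory law of $\pi$. Given $n$ trajectories from an arbitrary expert $\pi^*$, a total of $\tilde O(\log(H\log|\mathcal A|+\log n))$ oracle calls yield $\hat\pi\in\Pi$ such that, with probability at least $1-\delta$,*
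$$h^2(P^{\pi^*},P^{\hat\pi})\le O\Big(\min_{\pi\in\Pi}h^2(P^{\pi^*},P^\pi)+\frac{\log(e|\Pi|/\delta)}{n}\Big).$$

These results are reductions, and the oracle itself can be hard to implement for a particular class. Our constants are large and have not been optimized.

### 1.3 Technical Overview

Okoroafor, Kleinberg and Kim (2026) study stochastic zero-sum games in which each player picks a function, and the payoff depends only on the two values at a random point. They solve such games with an optimization oracle by restricting all functions to the sample and regularizing each sample coordinate with a truncated entropy. Our starting point is that the $\rho$-estimator (Baraud et al., 2017; Baraud and Birgé, 2018) is defined by a game of this form, with payoff $(\sqrt q-\sqrt p)/(\sqrt q+\sqrt p)$.

Their theorem does not apply directly. This payoff is not Lipschitz, and our class is not convex. We also need accuracy of order $1/n$ where they obtain $1/\sqrt n$. We make three changes.

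**Lifting.** We replace each value $q(X_i)$ by the law of an exponential clock with rate $\sqrt{q(X_i)}$. The payoff records which of two clocks rings first, so it becomes a bounded skew-symmetric bilinear form.

**Local updates.** Each sample point keeps its own distribution over ringing times, and the oracle best-responds to these distributions. They need not come from any mixture of models, so no projection onto the class is required. Skew-symmetry converts their regret into a guarantee on the oracle's answers.

**Linear convergence.** Truncation bounds the divergence from the comparator by $O(\log L)$ at each point. After every update we also mix in a little of the oracle's answer. The divergence then contracts at rate $\Omega(1/\log L)$ until a good model is returned.

Theorem 1.2 uses a simpler method, which maximizes the log-likelihood clipped to shrinking windows. That method also supplies the warm start for Theorem 1.1.

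### 1.4 Technical Preliminaries

Replacing $\mu$ by $U\mu$ and each density $p$ by $p/U$ changes neither $h$ nor $\mathsf{comp}$. We therefore assume $U\equiv1$.

**The tournament.** For $a,b\ge0$ let $\psi(a,b)=(\sqrt b-\sqrt a)/(\sqrt b+\sqrt a)$, with $\psi(0,0)=0$. Set
$$T(p,q)=\frac1n\sum_i\psi(p(X_i),q(X_i)),\qquad V(p,q)=\frac1n\sum_i\psi(p(X_i),q(X_i))^2 .$$
Thus $T(p,q)=-T(q,p)$ is the margin by which $q$ beats $p$. Since $\psi(a,b)=\tanh(\frac14\log\frac ba)$, the addition law for $\tanh$ gives
$$\psi(a,b)+\psi(b,c)+\psi(c,a)=-\psi(a,b)\,\psi(b,c)\,\psi(c,a).\tag{1}$$
Direct substitution shows that (1) also holds when some arguments vanish.

**Regular samples.** Fix a comparator $\bar p\in\mathcal P$. Call index $i$ *good* if $\bar p(X_i)\in[e^{-L},1]$, and let $\omega$ be the fraction of indices that are not good. Put $r_q=\sqrt{q/\bar p}$, with $r_q=\infty$ where $\bar p=0$. The sample is *$(M,\Delta)$-regular* if
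$$\frac1n\sum_i\min\{r_q(X_i)-1,\,M\}\le M\Delta-\frac18h^2(\bar p,q)\qquad\text{for all }q\in\mathcal P .$$

The next lemma, proved in Appendix A, is the only probabilistic step in our upper bounds.

**Lemma 1.5.** *For a sufficiently large absolute constant $C_0\ge1$, let*
$$\Delta(\delta)=C_0\Big(h^2(p^*,\bar p)+\frac{\mathsf{comp}+\log(e/\delta)}n\Big).$$
*For each fixed $M\ge1$, the sample is $(M,\Delta(\delta))$-regular with probability at least $1-\delta$. Also, $\omega\le\Delta(\delta)$ with probability at least $1-\delta$.*

### 1.5 Comparison to Prior Work

Estimation by pairwise tests goes back to Le Cam (1973) and Birgé (1983). Baraud, Birgé and Sart (2017) and Baraud and Birgé (2018) developed $\rho$-estimators. The statistic $T$ and statistical guarantees of the form in Theorem 1.1 are theirs, and Lemma 1.5 follows their line of argument. Our contribution concerns computation.

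Earlier algorithms use the structure of the class. For convex classes, the maximum likelihood estimator is a $\rho$-estimator (Baraud and Birgé, 2018). Sart (2016) treats regular parametric models. Compton and Li (2026) obtain fast algorithms for mixtures of Gaussians and of log-concave densities through minimum-distance estimation, noting that $\rho$-estimation does not naively run in polynomial time. We know of no earlier reduction to maximization that gives a constant factor and the fast rate for general classes.

The closest work is that of Rohatgi et al. (2025). They show that the $\rho$-estimator gives a constant factor for imitation learning, while next-token objectives lose a factor $\Omega(H)$. Corollary 1.4 obtains the constant factor from a few trajectory-level maximizations. Theorem 1.3 shows that a single such maximization still loses $\tilde\Omega(H)$. They also prove conditional hardness for autoregressive linear models, so some oracle assumption is needed for general classes.

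On the algorithmic side, solving the game on sample coordinates with a truncated entropy comes from Okoroafor et al. (2026). Dudík et al. (2015) earlier solved symmetric games over a policy class restricted to a sample. Running mirror descent in an auxiliary space and reaching the feasible set only by linear optimization is in the spirit of Juditsky and Nemirovski (2016). Our mixing step resembles fixed share (Herbster and Warmuth, 1998).

## 2 Oracle-Efficient Robust Estimation

Section 2.1 gives an algorithm that turns a crude estimate into a constant-factor one. Section 2.2 proves Theorem 1.1.

### 2.1 Solving the Tournament using Truncated Entropy Regularization

Let $m=4nL$, and let $\mathcal S$ be the probability simplex in $\mathbb R^m$. Split $[0,\infty]$ into $m$ consecutive bins at the points $e^{(j-1)/n}/n$, $j=1,\dots,m-1$. For $a\ge0$, let $\Phi(a)\in\mathcal S$ be the law of the bin containing $E/\sqrt a$, where $E$ is a standard exponential variable. Define
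$$B(y,z)=\sum_{j,j'}y_jz_{j'}\,\mathrm{sign}(j-j').$$
This form is skew-symmetric, and $|B(y,z)|\le\|y\|_1\|z\|_1$. For $z\in\mathcal S$, the map $a\mapsto B(z,\Phi(a))$ is nondecreasing, so it is a valid utility.

Write $\tilde z_j=\frac12(z_j+\frac1m)$. Our truncated entropy is $\sum_j\tilde z_j\log\tilde z_j$, and its Bregman divergence on $\mathcal S$ is $D(y\|z)=\mathrm{KL}(\tilde y\|\tilde z)$. Pinsker's inequality gives
$$D(y\|z)\ge\tfrac18\|y-z\|_1^2.\tag2$$
Set $\Gamma=\log(1+4L)$, $\eta=2^{-12}$, $\lambda=64\eta^2$ and $\eta'=(1-\lambda)\eta$.

**Theorem 2.1.** *Suppose the sample is $(3,\Delta)$-regular, $\Delta\ge\max\{\omega,1/n\}$, and $V(\bar p,q_0)\le\kappa\Delta$ with $\kappa\ge1$. Then Algorithm 1, run for $K=\lceil\frac{2\Gamma}{\lambda}\log\frac{16\Gamma\kappa}{\eta}\rceil$ rounds, returns $\hat p$ with $h^2(\bar p,\hat p)\le2496\,\Delta$.*

**Overview of Algorithm 1.** Each round makes one oracle call and then updates the $n$ distributions separately. The last step is an explicit tournament among the $K$ answers.

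> **Algorithm 1: Tournament via Truncated Entropy**
>
> **Input:** a density $q_0$ and a number of rounds $K$. Set $z_{1,i}=\Phi(q_0(X_i))$.
>
> For $t=1,\dots,K$:
> 1. Call the oracle for $q_t\in\arg\max_q\sum_iB\big(z_{t,i},\Phi(q(X_i))\big)$. Set $v_{t,i}=\Phi(q_t(X_i))$.
> 2. For each $i$, set $y_{t,i}=\arg\min_{y\in\mathcal S}\{\eta B(y,v_{t,i}-z_{t,i})+D(y\|z_{t,i})\}$.
> 3. For each $i$, set $z_{t+1,i}=(1-\lambda)y_{t,i}+\lambda v_{t,i}$.
>
> **Return** $\hat p\in\arg\min_{p\in\{q_1,\dots,q_K\}}\max_{1\le t\le K}T(p,q_t)$.

Step 2 has a closed form. Write $B(y,v-z)=\langle y,g\rangle$. The minimizer satisfies $\tilde y_j=\max\{\frac1{2m},\,c\,\tilde z_je^{-2\eta g_j}\}$, where $c$ normalizes. Prefix sums give $g$ and sorting gives $c$, so a round takes $O(nm\log m)$ operations.

The analysis uses two lemmas about a single sample point, proved in Appendix B. In both, $a\in[e^{-L},1]$ and $b\ge0$, and we write $u=\Phi(a)$, $v=\Phi(b)$ and $\psi=\psi(a,b)$.

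**Lemma 2.2 (Lifting).**

1. $|B(u,v)-\psi|\le1/n$.
2. $D(u\|z)\le\Gamma$ *for all* $z\in\mathcal S$.
3. *If $|\psi|\le\frac12$, then $D(u\|v)\le\frac83\psi^2$. In all cases, $D(u\|v)\le4\Gamma\psi^2$.*

**Lemma 2.3 (One step).** *Let $z^+$ result from applying Steps 2 and 3 to $z\in\mathcal S$ and $v$. Then*
$$D(u\|z^+)\le\Big(1-\frac\lambda{2\Gamma}\Big)D(u\|z)-\eta'B(z-u,v-z)+8\lambda\psi^2 .$$

**Proof of Theorem 2.1.** Define $\ell(q)=T(q,\bar p)+2\Delta$ and $V(q)=V(\bar p,q)$.

*The comparator nearly wins every comparison.* If $\psi=(r-1)/(r+1)$, then
$$\frac{r-1}2=\psi+\frac{\psi^2}{1-\psi}\ge\psi+\frac{\psi^2}2 .$$
Also $\psi+\psi^2/2\le3/2$ always. So at every sample point, $\psi(\bar p,q)+\frac12\psi(\bar p,q)^2\le\frac12\min\{r_q-1,3\}$. Averaging and using regularity,
$$\ell(q)\ge\tfrac12V(q)+\tfrac1{16}h^2(\bar p,q)\qquad\text{for all }q\in\mathcal P.\tag3$$

*Some answer is good.* Let $u_i=\Phi(\bar p(X_i))$ and $P_t=\frac1n\sum_{i\text{ good}}D(u_i\|z_{t,i})$. By Lemma 2.2, $P_1\le4\Gamma\kappa\Delta$. Skew-symmetry gives
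$$B(z_{t,i}-u_i,\,v_{t,i}-z_{t,i})=\big[B(z_{t,i},v_{t,i})-B(z_{t,i},u_i)\big]+B(v_{t,i},u_i).$$
The brackets have a nonnegative sum over all $i$, because $q_t$ is a maximizer and $\bar p\in\mathcal P$. Each bracket is at most $2$. At good indices, the last term is within $1/n$ of $\psi(q_t(X_i),\bar p(X_i))$. Therefore
$$\frac1n\sum_{i\text{ good}}B(z_{t,i}-u_i,\,v_{t,i}-z_{t,i})\ge T(q_t,\bar p)-3\omega-\frac1n\ge\ell(q_t)-6\Delta .$$
By (3), $8\lambda V(q_t)\le16\lambda\ell(q_t)=\frac\eta4\ell(q_t)\le\frac{\eta'}2\ell(q_t)$. Summing Lemma 2.3 over the good indices yields
$$P_{t+1}\le\Big(1-\frac\lambda{2\Gamma}\Big)P_t-\frac{\eta'}2\big(\ell(q_t)-12\Delta\big).$$
Suppose that $\ell(q_t)>13\Delta$ for all $t\le K$. Then
$$P_{K+1}<e^{-\lambda K/(2\Gamma)}\cdot4\Gamma\kappa\Delta-\frac{\eta'\Delta}2\le\frac{\eta\Delta}4-\frac{\eta'\Delta}2\le0,$$
which is impossible. So some answer $q^\circ$ has $\ell(q^\circ)\le13\Delta$. By (3), $V(q^\circ)\le26\Delta$.

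*The selected answer is good.* By (1), Cauchy–Schwarz and (3), every $q\in\mathcal P$ satisfies
$$\begin{aligned}T(q^\circ,q)&\le\ell(q^\circ)-\ell(q)+\sqrt{V(q^\circ)V(q)}\\&\le\ell(q^\circ)-\ell(q)+V(q^\circ)+\tfrac14V(q)\le39\Delta-\tfrac12\ell(q).\end{aligned}$$
Since $\ell\ge0$, the final min–max value is at most $39\Delta$. In particular $T(\hat p,q^\circ)\le39\Delta$, so
$$-39\Delta\le T(q^\circ,\hat p)\le39\Delta-\tfrac12\ell(\hat p).$$
Thus $\ell(\hat p)\le156\Delta$, and (3) finishes the proof. ∎

### 2.2 Proof of Theorem 1.1

Choose $\bar p$ with $h^2(p^*,\bar p)\le\mathsf{opt}+1/n$. Let $k_0=\lfloor\log_2L\rfloor$, so that $L^{1/k_0}\in[2,4]$. Run Algorithm 2 of Section 3 for $k_0$ stages, and pass its output $q_0$ to Algorithm 1.

Put $\Delta=\Delta(\delta/3)$ and $\Delta'=\Delta(\delta/(3k_0))\le(1+\log k_0)\Delta$. By Lemma 1.5, the following hold together with probability at least $1-\delta$:

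- $\omega\le\Delta$;
- the sample is $(3,\Delta)$-regular;
- the sample is $(M,\Delta')$-regular for the $k_0$ values of $M$ required by Lemma 3.1.

Lemma 3.1 then gives $V(\bar p,q_0)\le\kappa\Delta$, where $\kappa=C_1\log^2L$ for an absolute constant $C_1$. Theorem 2.1 applies with $K=O(\log L\log\log L)$, and
$$h^2(p^*,\hat p)\le2h^2(p^*,\bar p)+2h^2(\bar p,\hat p)=O(\Delta).$$
The estimator makes $k_0+K$ calls and uses $O(Knm\log m+K^2n)$ other operations. ∎

## 3 Warm Start via Clipped Likelihood

Fix $k\le\log_2L$. Set $\Lambda=L^{1/k}\ge2$ and $L_j=\Lambda^{k+1-j}$, so that $L_1=L$, $L_k=\Lambda$ and $L_{k+1}=1$.

**Overview of Algorithm 2.** Each sample point keeps a window for $\frac12\log\bar p(X_i)$. A stage maximizes the log-likelihood clipped to these windows. It then recenters them at the answer and shrinks them by the factor $\Lambda$.

> **Algorithm 2: Clipped Likelihood with Shrinking Windows**
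>
> Set $c_{1,i}=0$ for all $i$. For $j=1,\dots,k$:
> 1. Let $\phi_{j,i}(a)$ be $\frac12\log a$ clipped to $[c_{j,i}-2L_j,\ c_{j,i}+2L_j]$.
> 2. Call the oracle for $q^{(j)}\in\arg\max_q\sum_i\phi_{j,i}(q(X_i))$.
> 3. Set $c_{j+1,i}=\phi_{j,i}(q^{(j)}(X_i))$.
>
> **Return** $q^{(k)}$.

**Lemma 3.1.** *Suppose $\omega\le\Delta$ and the sample is $(6L_j,\Delta)$-regular for $j=1,\dots,k$. Then $h^2(\bar p,q^{(k)})$ and $V(\bar p,q^{(k)})$ are both $O(k\Lambda\Delta)$.*

The proof is in Appendix C. Its main point is that a misplaced window costs only $O(1)$ in the analysis, however wide it is. The errors of successive stages therefore add up without compounding.

**Proof of Theorem 1.2.** Choose $\bar p$ as in Section 2.2. Apply Lemma 1.5 with confidence parameter $\delta/(k+1)$ to each of the $k+1$ hypotheses of Lemma 3.1. The triangle inequality for $h$ gives the claim. ∎

## 4 Lower Bound on the Number of Calls

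The construction hides the scale of $p^*$ in $k$ random digits, and each call reveals at most one more digit. Set
$$N=\lfloor(H/2)^{1/k}\rfloor\ge H^{1/k}/4,\qquad\zeta=\frac{40k\log n}{N},\qquad R=\Big\lceil\frac{8\log(10k)}\zeta\Big\rceil .$$
If $k\zeta>1$, the bound on $\mathsf{opt}$ in Theorem 1.3 exceeds $2$, and a single model with support disjoint from $p^*$ proves the theorem. So assume $k\zeta\le1$. Then $N\ge40$, $R\le N$ and $kR\le N^k\le H/2$.

**The random instance.** Fix a point $\bot\in\{0,1\}^H$.

1. Draw independent uniform digits $a_1,\dots,a_k\in\{0,\dots,N-1\}$. Put $l_s=\sum_{r\le s}a_rN^{k-r}$ for $0\le s\le k$, and $l_{k+1}=l_k+1$.
2. Draw a uniformly random set $S\not\ni\bot$ of size $2^{H-l_{k+1}}$. Let $p^*$ be uniform on $S$.
3. Independently give every point a color. Each of $1,\dots,k$ has probability $\zeta$, and the color is $\infty$ otherwise.

For $1\le s\le k+1$ and $F\subseteq S$ with $|F|\le(k+1-s)R$, define on $S$
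$$q_{s,F}(x)=\begin{cases}0&\text{if }x\text{ has color less than }s,\\ 2^{N^k-H}&\text{otherwise, if }x\in F,\\ 2^{l_s-H}&\text{otherwise.}\end{cases}$$
Place all remaining mass on $\bot$. We call $s$ the *depth* of this model. The class $\mathcal P$ consists of all these models. Among maximizers, the oracle prefers the smallest depth, and then the lexicographically first vector of values on the sample.

Deeper models are larger on most of $S$, but they vanish on a few more hidden points. To reach them, a utility must grow sharply on the subinterval selected by the next digit. Appendix D shows that this is unlikely.

## 5 Application to Imitation Learning

**Proof of Corollary 1.4.** Let $\mu$ be $|\mathcal A|^H$ times the trajectory law of the uniformly random policy. The law $P^\pi$ has density
$$p_\pi(s_1,a_1,\dots,s_H,a_H)=\prod_{t=1}^H\pi_t(a_t\mid s_t)\le1$$
with respect to $\mu$. The same formula, conditioned on histories, covers a history-dependent expert. The learner can evaluate $p_\pi$ without knowing the dynamics. Since $\mu$ has total mass $|\mathcal A|^H$, the class has log-range $O(H\log|\mathcal A|+\log n)$ with $U\equiv1$. Now apply Theorem 1.1. ∎

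Every distribution on $\{0,1\}^H$ is the trajectory law of a policy whose state is the prefix generated so far. Theorem 1.3 therefore applies to imitation learning with two actions.

## A Deferred Proof from Section 1

**Proof of Lemma 1.5.** Write $s=\sqrt{p^*}$, $u=\sqrt{\bar p}$, $v=\sqrt q$, $\alpha=h(p^*,\bar p)$, $\beta=h(\bar p,q)$ and $F=\min\{r_q-1,M\}$. Let $\mathbb E$ denote expectation under $p^*$, and $\hat{\mathbb E}$ the sample average.

*Moments.* Pointwise, $|F|\le M$, $|uF|\le|v-u|$ and $u^2F\le u(v-u)$. Also $\int u(v-u)\,d\mu=-\beta^2/2$. Expanding $s=u+(s-u)$ and using Cauchy–Schwarz,
$$\mathbb EF\le-\tfrac12\beta^2+2\alpha\beta+M\alpha^2\le-\tfrac14\beta^2+5M\alpha^2,\qquad\mathbb EF^2\le2\beta^2+2M^2\alpha^2.\tag4$$

*Deviations.* We use offset symmetrization, as in Liang et al. (2015). Let $g\in[-1,1]$ be $F/M$ rounded down to a multiple of $1/n$. On any $2n$ points, $g$ is determined by at most $4n^2$ indicators of the form $\mathbf 1[q(x)\ge t]$. By Sauer's lemma, the number of patterns of $g$ on these points is at most $N_0=\min\{|\mathcal P|,(4n^2+1)^{\mathrm{vc}}\}$.

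Put $c=1/32$, $Y=g+cg^2$, and
$$Z=n\sup_q\big(\hat{\mathbb E}g-\mathbb Eg-2c\,\mathbb Eg^2\big)=n\sup_q\big((\hat{\mathbb E}-\mathbb E)Y-c\,\hat{\mathbb E}g^2-c\,\mathbb Eg^2\big).$$
Introduce an independent copy of the sample, marked by primes, and independent uniform signs $\sigma_i$. By Jensen's inequality and symmetry,
$$\mathbb Ee^{cZ/2}\le\mathbb E\sup_q\exp\Big(\frac c2\sum_i\big[\sigma_i(Y_i-Y_i')-c(g_i^2+g_i'^2)\big]\Big).$$
We have $\frac12(Y_i-Y_i')^2\le2(g_i^2+g_i'^2)$. So for fixed samples and a fixed pattern, the exponential has expectation at most $1$ over the signs. Hence $\mathbb Ee^{cZ/2}\le N_0$, and $Z\le64\log(N_0/\delta)$ with probability at least $1-\delta$.

Undoing the rounding and multiplying by $M$, we get for all $q$
$$\hat{\mathbb E}F\le\mathbb EF+\frac{\mathbb EF^2}{16M}+M\cdot\frac{64\log(N_0/\delta)+2}n .$$
By (4), the first two terms total at most $-\frac18\beta^2+6M\alpha^2$. This proves regularity.

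*The bound on $\omega$.* Let $A=\{x:\bar p(x)\notin[e^{-L},1]\}$. Then $\Pr_{p^*}[A]\le2\int_Au^2\,d\mu+2\alpha^2\le2/n+2\alpha^2$. Since $\mathbb Ee^{n\omega}\le\exp(2n\Pr_{p^*}[A])$, Markov's inequality gives $\omega\le4\alpha^2+(4+\log(1/\delta))/n$ with probability at least $1-\delta$. ∎

## B Deferred Proofs from Section 2

**Proof of Lemma 2.2.** We first show that $\|u\|_\infty\le1/n$.

- The first bin has probability at most $\sqrt a/n\le1/n$.
- Each middle bin has width $1/n$ on the logarithmic scale, and $\log E$ has density at most $1/e$.
- The last bin starts at $e^{(m-2)/n}/n\ge ne^{L/2}$, because $L\ge\log n$. Its probability is therefore at most $e^{-n}\le1/n$.

For part 1, take independent clocks with rates $\sqrt a$ and $\sqrt b$. The second rings first with probability $\sqrt b/(\sqrt a+\sqrt b)$. So the expected sign of the first time minus the second is $\psi$. Binning replaces this sign by $0$ when the clocks share a bin, and otherwise leaves it unchanged. They share a bin with probability at most $1/n$.

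For part 2, $\tilde u_j/\tilde z_j\le1+m/n=1+4L$ for every $j$.

For part 3, suppose $|\psi|\le\frac12$ and let $r=\sqrt{b/a}$. The KL divergence between the two exponential laws is $r-1-\log r$. By joint convexity and data processing,
$$D(u\|v)\le\tfrac12\mathrm{KL}(u\|v)\le\tfrac12(r-1-\log r)\le\tfrac12\big(r+\tfrac1r-2\big)=\frac{2\psi^2}{1-\psi^2}\le\tfrac83\psi^2 .$$
If $|\psi|>\frac12$, part 2 gives $D(u\|v)\le\Gamma\le4\Gamma\psi^2$. Since $\Gamma\ge1$, this last bound holds in both cases. ∎

**Proof of Lemma 2.3.** Let $P=D(u\|z)$ and $G=B(z-u,v-z)$, and let $y$ be the minimizer in Step 2. First-order optimality and the three-point identity for Bregman divergences give
$$\eta B(y-u,v-z)\le P-D(u\|y)-D(y\|z).$$
By (2),
$$\eta B(z-y,v-z)-D(y\|z)\le\eta\|z-y\|_1\|v-z\|_1-\tfrac18\|z-y\|_1^2\le2\eta^2\|v-z\|_1^2 .$$
Combining the two displays,
$$D(u\|y)\le P-\eta G+2\eta^2\|v-z\|_1^2.\tag5$$

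*Case $|\psi|\le\frac12$.* By (2) and the triangle inequality,
$$2\eta^2\|v-z\|_1^2\le32\eta^2\big(P+D(u\|v)\big)=\tfrac\lambda2\big(P+D(u\|v)\big).$$
Convexity of $D(u\|\cdot)$ and (5) then give
$$D(u\|z^+)\le(1-\lambda)D(u\|y)+\lambda D(u\|v)\le\big(1-\tfrac\lambda2\big)P-\eta'G+\tfrac32\lambda D(u\|v).$$
The last term is at most $4\lambda\psi^2$ by Lemma 2.2. The claim follows since $\Gamma\ge1$.

*Case $|\psi|>\frac12$.* Coordinatewise, $\tilde z^+\ge(1-\lambda)\tilde y$. So $D(u\|z^+)\le D(u\|y)-\log(1-\lambda)\le D(u\|y)+\frac98\lambda$. We bound the three terms of (5) using $P\le\Gamma$, $|G|\le4$ and $\|v-z\|_1\le2$:
$$P\le\Big(1-\frac\lambda{2\Gamma}\Big)P+\frac\lambda2,\qquad-\eta G\le-\eta'G+\frac\lambda4,\qquad2\eta^2\|v-z\|_1^2\le\frac\lambda8 .$$
The additive terms total $2\lambda\le8\lambda\psi^2$. ∎

## C Deferred Proof from Section 3

**Proof of Lemma 3.1.** Call $i$ *tracked* at stage $j$ if $|\frac12\log\bar p(X_i)-c_{j,i}|\le L_j$. Let $\omega_j$ be the fraction of untracked indices, so that $\omega_1\le\omega\le\Delta$. Fix $j\le k$ and put
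$$x_i=\log r_{q^{(j)}}(X_i),\qquad F_i=\min\{e^{x_i}-1,\,6L_j\},\qquad\gamma_i=\phi_{j,i}(q^{(j)}(X_i))-\phi_{j,i}(\bar p(X_i)).$$
Optimality of $q^{(j)}$ gives $\sum_i\gamma_i\ge0$.

*Every index has $F_i-\gamma_i\ge-1$.* If $x_i\le0$, then $\gamma_i\le0$ and $F_i\ge-1$. If $x_i>0$, then $\gamma_i\le\min\{x_i,4L_j\}\le F_i$.

*Every tracked index has $F_i-\gamma_i\ge\frac13\min\{\gamma_i^2,|\gamma_i|\}$.* Here $\gamma_i$ is $x_i$ clipped to an interval $[-b^-,b^+]$ with $b^\pm\in[L_j,3L_j]$.

- If $x_i<-b^-$, then $F_i-\gamma_i\ge b^--1\ge|\gamma_i|/2$, because $L_j\ge2$.
- Otherwise $\gamma_i\le x_i$, so $F_i-\gamma_i\ge\min\{e^{\gamma_i}-1-\gamma_i,\ 6L_j-\gamma_i\}$. The second term is at least $|\gamma_i|$. For the first, use $e^x-1-x\ge\frac13\min\{x^2,|x|\}$, valid for all real $x$.

Let $A_j=\frac1n\sum_{i\text{ tracked}}\min\{\gamma_i^2,|\gamma_i|\}$. Summing the two claims and using regularity,
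$$\tfrac13A_j+\tfrac18h^2(\bar p,q^{(j)})\le6L_j\Delta+\omega_j.\tag6$$
A tracked index becomes untracked only if $|\gamma_i|>L_{j+1}\ge1$. Hence
$$\omega_{j+1}\le\omega_j+\frac{A_j}{L_{j+1}}\le\Big(1+\frac3{L_{j+1}}\Big)\omega_j+18\Lambda\Delta .$$
Since $\sum_j1/L_{j+1}\le2$, we obtain $\omega_k\le e^6(1+18k\Lambda)\Delta$. By (6) with $j=k$, both $h^2(\bar p,q^{(k)})$ and $A_k$ are $O(k\Lambda\Delta)$.

Finally, consider an index tracked at stage $k$. Clipping takes effect only when $|x_i|\ge L_k>1$, so
$$\big|\psi(\bar p(X_i),q^{(k)}(X_i))\big|=|\tanh(x_i/2)|\le\min\{1,|x_i|\}=\min\{1,|\gamma_i|\}.$$
Thus $V(\bar p,q^{(k)})\le A_k+\omega_k=O(k\Lambda\Delta)$. ∎

## D Deferred Proof from Section 4

**Proof of Theorem 1.3.**

*The instance.* We have $|\mathcal P|\le(k+1)2^{HkR}$, so $\log|\mathcal P|\le H^2$. A model of depth at most $k$ puts mass at most $\frac12+\frac H22^{-H/2}\le\frac34$ on $S$. It therefore puts mass at least $\frac14$ on $\bot$, and its squared distance from $p^*$ is at least $\frac14$.

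The model of depth $k+1$ has squared distance $2p^*(\text{color}\le k)$, whose expectation is $2k\zeta$. So with probability at least $9/10$,
$$\mathsf{opt}\le20k\zeta\le3200k^2\log n/H^{1/k}.$$

*An idealized run.* Since $|S|\ge2^{H/2}$, sampling without replacement changes all probabilities by at most $n^2/(2|S|)\le1/32$. We assume this from now on. The sample is then independent of the digits, and the colors of the sample points are i.i.d. and independent of both.

In the idealized run, call $s$ is answered using only models of depth at most $s$, with the same tie-breaking rule. The values of that answer on the sample are determined by the query, the digits $a_1,\dots,a_s$, and which sample points have each color less than $s$. We claim that, with probability at least $1-1/(5k)$, the answer is also a maximizer over all of $\mathcal P$.

*Proof of the claim.* Condition on the sample, the learner's randomness, $a_1,\dots,a_{s-1}$, and which sample points have each color less than $s$. This fixes query $s$. Let $I$ be the set of indices with color at least $s$. The digit $a_s$ is uniform. Independently of it and of one another, the indices in $I$ have color $s$, each with probability at least $\zeta$. Outside $I$, all models of depth at least $s$ vanish.

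Put $f_i(l)=\phi_i(2^{l-H})-\phi_i(0)$, which is nonnegative and nondecreasing. If $|I|\le R$, some model of depth $s$ takes the largest possible value on all of $I$, and the claim holds. Otherwise, let $J\subset I$ hold the $R$ indices with the largest $f_i(N^k)$, and let $\tau$ be the smallest of these $R$ values. Define
$$t_i(l)=\begin{cases}\tau&i\in J,\\ f_i(l)&i\in I\setminus J,\end{cases}\qquad G(l)=\sum_{i\in I}t_i(l).$$
For $0\le l\le N^k$, we have $0\le t_i(l)\le\tau$ and $R\tau\le G(l)\le n\tau$.

Take any deeper model $q_{s',F}$, with $s'>s$. Compare it with $q_{s,F'}$, where $F'=F\cup\{X_i:i\in J\}$. The latter belongs to $\mathcal P$. Switching to it has the following effect on the utility.

- At an index of color $s$, the deeper model vanishes, so the gain is at least $t_i(l_s)$.
- At any other index in $I$ with $X_i\in F'$, nothing is lost.
- At each remaining index in $I$, the loss is at most $f_i(l_s+N^{k-s})-f_i(l_s)$, because $l_{s'}\le l_s+N^{k-s}$.

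So the total gain is at least
$$\sum_{i\text{ of color }s}t_i(l_s)-\big[G(l_s+N^{k-s})-G(l_s)\big].\tag7$$
This bound does not depend on $s'$ or $F$. It equals $0$ if $\tau=0$, so assume $\tau>0$.

By the multiplicative Chernoff bound, the sum in (7) is at least $\frac\zeta2G(l_s)$, except with probability $e^{-\zeta R/8}\le1/(10k)$.

The $N$ values of $a_s$ correspond to consecutive intervals $[l_s,l_s+N^{k-s}]$, across which $G$ grows by a total factor of at most $n$. It can grow by a factor larger than $1+\zeta/2$ on at most $\log n/\log(1+\zeta/2)\le4\log n/\zeta$ of them. So the bracket in (7) is at most $\frac\zeta2G(l_s)$, except with probability $4\log n/(\zeta N)=1/(10k)$.

Outside these two events, (7) is nonnegative. This proves the claim.

*Conclusion.* With probability at least $4/5$, the claim holds at all $k$ calls. By the tie-breaking rule, the real run then coincides with the idealized run, and its output has depth at most $k$.

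Over the random instance, the sample and the learner's randomness, the bound on $\mathsf{opt}$ and the event $h^2(p^*,\hat p)\ge1/4$ therefore hold together with probability at least $1-\frac1{10}-\frac1{32}-\frac15>\frac12$. Averaging yields a fixed instance with the stated properties. ∎
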